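# Sharp minimax density estimation with an imperfect prediction model when group membership is missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the density of an outcome in a subpopulation whose membership indicator is missing at random. He, Wang and Tang (2017) showed that weighting by predicted membership probabilities reduces the variance of the kernel estimate, provided that a parametric prediction model is correct. We attain the same variance with any consistent prediction rule, however slowly it converges. It suffices that the verification probabilities are known and bounded away from zero, that the joint density of covariates and outcome is smooth in the outcome, and that the membership probability has one more derivative in the outcome. Neither smoothness condition can be dropped.

We then find the exact local asymptotic minimax mean integrated squared error on a bounded interval, when the density and the bias of the prediction model lie in two Sobolev balls of integer order. Here the verification probabilities are known and may tend to zero at a limited rate. One estimate attains this risk without knowing either ball. The formula gives a necessary and sufficient condition for misspecification to cost nothing to first order.

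**Keywords:** density function; missing at random (MAR); prediction model; double robustness; Pinsker constant; adaptive estimation

## 1 Introduction

The distribution of a marker among diseased subjects is a basic quantity in a diagnostic study. In a two-stage design, the marker and some covariates are recorded for everyone, but only a subsample receives the test that establishes disease status. Selection into this subsample usually depends on the first-stage data. Membership is then missing at random (MAR), and a density estimate computed from the confirmed cases alone is generally biased.

Tang et al. (2012) removed the bias by inverse probability weighting (IPW). He et al. (2017) used a parametric prediction model instead. Their mean score (MS) estimate imputes the missing indicators. Their Begg–Greenes (BG) estimate, named after Begg and Greenes (1983), replaces every indicator by a prediction. Nielsen (2023) compared several imputation estimates, refined their variance expansions and derived an optimal version. Zhang et al. (2020) proposed a doubly robust (DR) kernel estimate.

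The BG and DR estimates have opposite weaknesses. The BG estimate has a smaller variance than even the complete-data kernel estimate, but it is generally inconsistent when the model is wrong. The DR estimate tolerates a wrong model, but its variance exceeds that of the complete-data estimate. To our knowledge, the best achievable risk has not been determined, whether or not the model is correct.

Our approach draws on several earlier ideas. Smoothing the indicators with a second bandwidth is known as presmoothing in survival analysis (Cao and Jácome, 2004). Exact minimax constants go back to Pinsker (1980) and Efromovich and Pinsker (1982), and Efromovich (2018) treats series estimation with missing data. Blockwise shrinkage attains such constants adaptively (Efromovich, 1985; Cavalier and Tsybakov, 2001; Rigollet, 2006). Green and Strawderman (1991) used shrinkage to combine a biased and an unbiased estimate.

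The closest method is that of Matsuda (2022), who applied the rule of Efron and Morris (1972) blockwise in a Gaussian sequence model with known covariance and one ellipsoid constraint. Our noise is not Gaussian, its covariance is unknown and varies with location, and there are two constraints of possibly different orders. For regression assisted by an imperfect predictor, Su et al. (2026) and Zhou (2026) study minimax rates. The BG and DR estimates share a rate, so comparing them requires exact constants.

Section 2 sets out the notation and reviews the existing estimates. Section 3 obtains the BG bias and variance of He et al. (2017, Theorem 4) without a parametric model. Section 4 constructs an estimate that chooses its own smoothing. Section 5 gives the exact minimax risk under misspecification, which is the main result. Section 6 compares the constants numerically, and Section 7 discusses limitations.

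## 2 Existing Methods

Let $(\mathbf x_i,T_i,D_i,R_i)$, $i=1,\dots,n$, be independent and identically distributed. The covariate $\mathbf x_i$ lies in an arbitrary measurable space, $T_i$ is a real outcome with density $g$, and $D_i\in\{0,1\}$ is the membership indicator. We observe $(\mathbf x_i,T_i,R_i,R_iD_i)$, where $R_i\in\{0,1\}$, and assume throughout that $R\perp D\mid(\mathbf x,T)$. Write
$$d(\mathbf x,t)=\Pr(D=1\mid \mathbf x,T=t),\qquad \pi(\mathbf x,t)=\Pr(R=1\mid \mathbf x,T=t),\qquad p=\Pr(D=1).$$
A subscript $i$ denotes evaluation at $(\mathbf x_i,T_i)$. The target is the density $f$ of $T$ given $D=1$, and we put
$$\varphi(t)=pf(t)=g(t)E(d\mid T=t).$$

Integrated error is measured on a bounded interval, taken to be $I=[0,1]$. The outcome need not be confined to $I$. Let $\|\cdot\|$ be the norm of $L^2(I)$ and $\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2$. For an integer $s\ge1$, $W^s$ is the Sobolev space on $I$ with $\|u\|_{W^s}^2=\sum_{k\le s}\|u^{(k)}\|^2$ and no boundary conditions. Since $\pi$ is in use, we write $\varpi=3.14159\ldots$

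Let $K$ be a bounded symmetric density with compact support, $K_h=h^{-1}K(\cdot/h)$, $\mu_2(K)=\int u^2K(u)du$ and $R(K)=\int K^2$. When $d$ and $\pi$ are known, the standard estimates have the form
$$\tilde f(t;h)=\frac{\sum_i Z_iK_h(t-T_i)}{\sum_i Z_i},\tag{2.1}$$
with the following weights.

| Method | $Z$ | $E(Z^2\mid\mathbf x,T)$ |
|---|---|---|
| BG | $d$ | $d^2$ |
| MS | $RD+(1-R)d$ | $d^2+\pi d(1-d)$ |
| Complete data | $D$ | $d$ |
| DR | $d+R(D-d)/\pi$ | $d^2+d(1-d)/\pi$ |
| IPW | $RD/\pi$ | $d/\pi$ |

The leading bias and variance of (2.1) are
$$\tfrac12h^2\mu_2(K)f''(t)\qquad\text{and}\qquad \frac{g(t)R(K)}{nhp^2}E(Z^2\mid T=t).\tag{2.2}$$
Theorem 4 of He et al. (2017) states that (2.2) persists for MS and BG when $d$ is fitted from a correct parametric model. Their Theorem 6 is the integrated version.

Integrating the leading terms over $I$, with the Epanechnikov kernel and the best bandwidth, gives
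$$0.4364\,\|f''\|^{2/5}\Big(\frac{V}{np^2}\Big)^{4/5},\qquad V=E\{Z^21_I(T)\}.\tag{2.3}$$
For BG and DR, the factor $V$ equals, respectively,
$$c_1=E\{d^21_I(T)\},\qquad c_2=E[\{d^2+d(1-d)/\pi\}1_I(T)].$$

## 3 Methods Based on Imperfect Prediction Models

Let $\hat d$ and $\hat\pi$ be working versions of $d$ and $\pi$. We treat them as nonrandom. They may come from external data, or be fitted on about $n/\log n$ subjects who are then set aside. The results are then conditional on the training data, and the loss of these subjects changes no leading constant.

Following Robins et al. (1994), put
$$Y_i=\hat d_i+\frac{R_i(D_i-\hat d_i)}{\hat\pi_i}.$$
Under MAR,
$$g(t)E(Y\mid T=t)=\varphi(t)+g(t)e(t),\qquad e(t)=E\{(d-\hat d)(\pi/\hat\pi-1)\mid T=t\}.\tag{3.1}$$
Let $\delta^2=Ee(T)^2$. This is the usual product bias of a doubly robust method. It vanishes when $\hat\pi=\pi$, as in a planned two-stage study.

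Our standing assumption is that, for a constant $L$ and a known $\rho=\rho_n>0$,
$$p\ge1/L,\qquad g\le L\text{ on }I,\qquad 0\le\hat d\le1,\qquad \rho\le\hat\pi\le1,\qquad \pi\le L\hat\pi .\tag{3.2}$$
This places no lower bound on the true $\pi$. Unless stated otherwise, the law and the working functions may change with $n$, so the conclusions are uniform. When needed, $q(\mathbf x,t)$ denotes the density of $(\mathbf x,T)$, for $t\in I$, with respect to $\nu(d\mathbf x)\,dt$, where $\nu$ is a probability measure.

The idea is to smooth the predictions with bandwidth $h$ and the noisy residuals with a larger bandwidth $H$. Let $\tilde K$ be bounded and compactly supported, with $\int\tilde K=1$ and vanishing first and second moments. For a point $t\in(0,1)$, put $w(\mathbf x)=\hat d(\mathbf x,t)$ and define the two-bandwidth estimate
$$\hat f_{TB}(t)=\frac{\sum_i\big[w(\mathbf x_i)K_h(t-T_i)+\{Y_i-w(\mathbf x_i)\}(K_h*\tilde K_H)(t-T_i)\big]}{\sum_iY_i}.\tag{3.3}$$

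**Theorem 1** *Assume (3.2) with $\rho$ fixed. Suppose that, for all $\mathbf x$ and all $u\in I$,*
$$|\partial_u^kq(\mathbf x,u)|\le L\quad(0\le k\le2),\qquad |\partial_u^kd(\mathbf x,u)|\le L\quad(0\le k\le3),$$
*and that $\int\{\hat d(\mathbf x,t)-d(\mathbf x,t)\}^2\nu(d\mathbf x)\le\varepsilon_n^2$, where $\varepsilon_n\to0$. Let $nh\to\infty$, $nh^5=O(1)$ and $H=h(\varepsilon_n+h)^{-1/5}$. Suppose that $\delta+\sup_I|e|=o\{(nh)^{-1/2}\}$.*

*(a) If $\tilde f_{BG}$ is the BG estimate computed with the true $d$, then*
$$\hat f_{TB}(t)-\tilde f_{BG}(t;h)=o_p\{(nh)^{-1/2}\}.$$

*(b) For a fixed law,*
$$\sqrt{nh}\,\Big\{\hat f_{TB}(t)-f(t)-\tfrac12h^2\mu_2(K)f''(t)\Big\}\to N\Big(0,\ \frac{g(t)R(K)}{p^2}E(d^2\mid T=t)\Big).$$

All proofs are in the Appendix. When $\hat\pi=\pi$, the sequence $\varepsilon_n$ may tend to zero arbitrarily slowly, and nothing is assumed about the dimension of $\mathbf x$ or smoothness in $\mathbf x$. The choice of $H$ does use the bound $\varepsilon_n$. The next section removes this requirement for integrated error.

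## 4 Adaptive Selection of the Smoothing

Let $\ell=\lceil\log n\rceil$, assume $n\rho\ge\ell^4$, and divide $I$ into $\ell$ equal cells. On each cell we use the functions $\cos(2\varpi\ell jt)$ and $\sin(2\varpi\ell jt)$, extended by zero. Put $j_0=\ell^3$ and $j_{k+1}=j_k+\lceil j_k/\ell\rceil$, stopping at the first term $j_*$ that exceeds $n\rho$.

A *block* $B$ consists of a cell $I_B$ and a range $j_k\le j<j_{k+1}\le j_*$. Let $\mathcal V_B$ be the span of its functions and $m_B=\dim\mathcal V_B$. Its frequency limits are $\omega_B=2\varpi\ell j_k$ and $\omega_B^+=2\varpi\ell j_{k+1}$.

Differentiation within the cell is invertible on $\mathcal V_B$, so $\psi^{(k)}\in\mathcal V_B$ is defined for negative $k$ as well. Let
$$\mathcal V_B^\circ=\{\psi\in\mathcal V_B:\ \psi^{(k)}=0\text{ at the endpoints of }I_B\text{ for }-\ell\le k<\ell\}.$$
These conditions remove boundary effects. Let the column vector $\psi_B$ list an orthonormal basis of $\mathcal V_B^\circ$, and write $u_B=\int\psi_Bu$ for any function $u$.

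Let $\bar d(\mathbf x,t)$ be the average of $\hat d(\mathbf x,\cdot)$ over the cell containing $t$, and zero for $t\notin I$. Define
$$U_i=\big(\hat d_i,\ \sqrt\rho\,(Y_i-\hat d_i),\ \bar d_i,\ 1\big)^\top,\qquad \mathbf c=(1,\rho^{-1/2},0,0)^\top,$$
so that $\mathbf c^\top U_i=Y_i$. With $\tau_B=m_B/(n\sqrt\ell)$, set
$$X_B=\frac1n\sum_i\psi_B(T_i)U_i^\top,\qquad \hat\Gamma_B=X_B^\top X_B+\tau_B\mathbf I_4,$$
$$\hat N_B=\frac1{n^2}\sum_i|\psi_B(T_i)|^2U_iU_i^\top+\tau_B\mathbf I_4 .$$
We estimate $\varphi_B$ by the Efron–Morris type rule
$$\hat\varphi_B=X_B(\mathbf c-\hat z_B),\qquad \hat z_B=\hat\Gamma_B^{-1}\hat N_B\mathbf c\;1\{\hat N_B\preceq3\hat\Gamma_B\},\tag{4.1}$$
where $\preceq$ is the positive semidefinite order.

Let $\mathcal V$ be the span of all the cellwise functions with $0\le j<j_*$. Let $(\chi_k)$ be an orthonormal basis of the orthogonal complement of $\bigoplus_B\mathcal V_B^\circ$ in $\mathcal V$. The adaptive estimate is
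$$\hat\varphi=\sum_B\psi_B^\top\hat\varphi_B+\sum_k\Big\{\frac1n\sum_i\chi_k(T_i)Y_i\Big\}\chi_k,\qquad \hat f=\frac{\min\{\max(\hat\varphi,0),\ell\}}{\max(\bar Y,1/\ell)},\tag{4.2}$$
where $\bar Y$ is the sample mean. It uses no knowledge of smoothness or of the accuracy of $\hat d$.

To describe its risk, let $N_B=E\hat N_B$ and
$$\mu(t)=g(t)\big\{E(U\mid T=t)-(0,\sqrt\rho\,e(t),0,0)^\top\big\},\qquad M_B=\int\psi_B\mu^\top .$$
By (3.1), $\mathbf c^\top\mu=\varphi$. The quantity
$$\mathcal E_B=\min_{y\in\mathbb R^4}\big\{|M_By-\varphi_B|^2+y^\top N_By\big\}\tag{4.3}$$
is the best balance of squared bias and variance bound among linear combinations of the four weights in block $B$.

**Theorem 2** *Assume (3.2), $\|\varphi\|_{W^1}\le L$ and $n\rho\ge\ell^4$. There are constants $C$ and $n_0$, depending only on $L$, such that for $n\ge n_0$,*
$$\mathrm{MISE}(\hat f)^{1/2}\le\frac1p\Big(\sum_B\mathcal E_B\Big)^{1/2}+C\ell^2\{(n\rho)^{-1/2}+\delta\}.$$

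No constant is lost in the first term, so the inequality yields sharp bounds. Pinsker's constant is
$$\gamma_s=(2s+1)^{1/(2s+1)}\Big\{\frac{s}{\varpi(s+1)}\Big\}^{2s/(2s+1)}.$$

**Theorem 3** *Assume (3.2) with $\rho$ fixed, $\|\varphi\|_{W^s}\le L$, and $\delta=o(\ell^{-2}n^{-s/(2s+1)})$. Then*
$$\mathrm{MISE}(\hat f)\le\gamma_s\|f^{(s)}\|^{2/(2s+1)}\Big(\frac V{np^2}\Big)^{2s/(2s+1)}+o(n^{-2s/(2s+1)})\tag{4.4}$$
*in each of the following cases.*

*(a) $V=E\{Y^21_I(T)\}$, with no further assumption.*

*(b) $V=c_1$, if $E(\hat d-d)^2=o(\ell^{-4}n^{-2s/(2s+1)})$. The condition on $\delta$ is then automatic.*

*(c) $V=c_1$, if $\int_I\int(\hat d-d)^2\,d\nu\,dt\to0$ and*
$$\int\|q(\mathbf x,\cdot)\|_{W^s}^2\,\nu(d\mathbf x)\le L,\qquad \sup_{\mathbf x}\|d(\mathbf x,\cdot)\|_{W^{s+1}}\le L.\tag{4.5}$$

*(d) $V=E\{d_T(T)^21_I(T)\}$, where $d_T(t)=\Pr(D=1\mid T=t)$, if $\|g\|_{W^s}\le L$ and $\|d_T\|_{W^{s+1}}\le L$.*

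Part (b) covers a correct parametric model. A regular fit on $n/\log n$ subjects has squared error $O_p(\ell/n)$, and one may take $\hat\pi\equiv1$, so that $\pi$ need be neither known nor positive. Since $\gamma_2\approx0.3992$, the bound is already smaller than (2.3) for BG.

Part (c) reaches the same bound with no parametric model and no convergence rate. In part (d), Jensen's inequality gives $V\le c_1$. The inequality is strict unless $d$ is almost surely a function of $T$ on $\{T\in I\}$.

## 5 Minimax Risk under Misspecification

We now determine how the best possible risk depends on the quality of the prediction model. Fix a law $G_0$ for $(\mathbf x,T)$, with outcome density $g_0$ and expectation $E_0$. Fix a prediction model $d_0$ with $1/L\le d_0\le1-1/L$. Let the known verification probability be $\pi=\rho_n\pi_0\le1$, where $\pi_0$ is fixed and $1\le\pi_0\le L$. Put $p_0=E_0d_0$ and
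$$\varphi_0(t)=g_0(t)E_0(d_0\mid T=t),\qquad v_1(t)=g_0(t)E_0(d_0^2\mid T=t),$$
$$v_2(t)=g_0(t)E_0\{d_0(1-d_0)/\pi\mid T=t\},\qquad v=v_1+v_2.$$
Assume that $\varphi_0\in W^s$, and that the fixed functions $v_1$ and $\rho_nv_2$ are continuous and positive on $I$. At this reference law, $c_1=\int_Iv_1$ and $c_2=\int_Iv$.

Under another law, the bias of the prediction model is
$$b(t)=g(t)E(d-d_0\mid T=t).$$
Fix $Q>0$ and an integer $r\ge1$. Let $\mathcal P_n(A)$ consist of the MAR laws with verification probability $\pi$ for which the law $G$ of $(\mathbf x,T)$ and the function $d$ satisfy
$$\Big|\frac{dG}{dG_0}-1\Big|\le\frac1\ell,\qquad|d-d_0|\le\frac1\ell,\qquad\|(\varphi-\varphi_0)^{(s)}\|\le Q,\qquad\|b^{(r)}\|\le A.\tag{5.1}$$
When $A=\infty$, the last condition is omitted. Define
$$F_t(\theta,\beta)=\frac{\theta^2}{1+n(\theta-\beta)^2/v_1(t)+n\beta^2/v_2(t)},$$
$$\mathcal R_n(A)=\sup\ \frac1\varpi\int_0^1\!\!\int_0^\infty F_t\{\theta(t,\omega),\beta(t,\omega)\}\,d\omega\,dt.\tag{5.2}$$
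The supremum is over real measurable functions with
$$\frac1\varpi\iint\omega^{2s}\theta^2\le Q^2,\qquad\frac1\varpi\iint\omega^{2r}\beta^2\le A^2.$$

**Theorem 4** *In this setting, let $A_n$ be bounded or identically infinite, and suppose that $n\rho_n\mathcal R_n(A_n)/\ell^4\to\infty$. Let $\hat f$ be the estimate (4.2) with $\hat d=d_0$ and $\hat\pi=\pi$. Then*
$$\inf_{\check f}\sup_{\mathcal P_n(A_n)}\mathrm{MISE}(\check f)\ \sim\ \sup_{\mathcal P_n(A_n)}\mathrm{MISE}(\hat f)\ \sim\ \frac{\mathcal R_n(A_n)}{p_0^2},$$
*where the infimum is over all estimates. For $A_n=0$, this remains true if the class is restricted to $d=d_0$.*

Competing estimates may use $s,r,Q,A_n$ and $G_0$, whereas $\hat f$ uses none of them. The next theorem evaluates the two extremes of (5.2) and says exactly when each applies. Its part (a) also shows that the growth condition in Theorem 4 holds whenever $\rho_nn^{1/(2s+1)}/\ell^4\to\infty$, and in particular for fixed $\rho$.

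**Theorem 5** *In the same setting:*

*(a) The extreme values are*
$$\mathcal R_n(0)=\gamma_sQ^{2/(2s+1)}(c_1/n)^{2s/(2s+1)},\qquad \mathcal R_n(\infty)=\gamma_sQ^{2/(2s+1)}(c_2/n)^{2s/(2s+1)}.$$

*(b) $\mathcal R_n(A_n)\sim\mathcal R_n(0)$ if and only if $A_n=o\big(\rho_n^{\,r}\,n^{(r-s)/(2s+1)}\big)$.*

*(c) Let $r=s$, with $\rho$ and $A$ fixed. Then $n^{2s/(2s+1)}\mathcal R_n(A)$ does not depend on $n$, and $\mathcal R_n(A)=\mathcal R_n(\infty)$ if and only if*
$$A^2\ge Q^2\,\frac{\int_Iv_2^2/v}{\int_Iv}.$$

Thus $c_1$ is the sharp variance factor when the prediction model is known to be correct, and $c_2$ is sharp when no smoothness is assumed of its bias. The same estimate attains both, as well as the intermediate risks. Protection against a wrong model therefore has no first-order cost in MISE.

Part (b) also says how much verification is needed. Take $s=2$, $r=4$ and a fixed $A\in(0,\infty)$. The risk of the correct model is retained exactly when $\rho_nn^{1/10}\to\infty$, so a vanishing fraction of verified subjects can suffice.

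Finally, neither condition in (4.5) can be removed from Theorem 3(c), even if $\hat d$ is uniformly consistent.

**Theorem 6** *Let $\mathbf x$ and $T$ take values in $[0,1]$, let $\nu$ be Lebesgue measure, and let $\hat d\equiv1/2$ and $\pi\equiv\hat\pi\equiv\rho$, with $\rho$ fixed. Consider the laws with*
$$|q-1|\le\ell^{-1/2},\qquad|d-1/2|\le\ell^{-1/2},\qquad\|\varphi^{(s)}\|\le Q.$$
*Restrict them in either of the following ways:*

*(a) $q$ and $d$ do not depend on $\mathbf x$, and their $W^s$ norms are at most a sufficiently large constant;*

*(b) $d$ does not depend on $t$.*

*In each case the minimax MISE is asymptotic to $4\gamma_sQ^{2/(2s+1)}(V/n)^{2s/(2s+1)}$ with $V=(1+1/\rho)/4$, although $c_1\to1/4$.*

## 6 Numerical Comparison

Take $s=2$, $T\in I$, a constant known $\pi$, and $d$ close to $1/2$. The table gives the ratio of the leading term (2.3), for each kernel estimate with the true nuisance functions, to the leading term of (4.4) with $V=c_1$. Each entry equals $1.093\,(V/c_1)^{4/5}$. These are evaluations of the asymptotic formulas, not simulation results.

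| $\pi$ | BG | MS | Complete data | DR | IPW |
|---|---|---|---|---|---|
| 0.5 | 1.09 | 1.51 | 1.90 | 2.63 | 3.31 |
| 0.1 | 1.09 | 1.18 | 1.90 | 7.44 | 12.0 |

The gain in risk over BG is modest, and the main advantage there is robustness. The gain over DR is unbounded as $\pi$ decreases.

## 7 Discussion

The small variance of the BG estimate does not depend on having a parametric model. It is available from any consistent predictor under the smoothness conditions (4.5), as long as the product bias $\delta$ is negligible. The verified memberships are then needed only to correct low frequencies, which carry a negligible share of the variance. Theorems 4 and 5 quantify what is lost when the bias of the prediction model extends to higher frequencies.

The results have several limits. They assume MAR, integer smoothness and a bounded interval of integration. The exact minimax formula is for known $\pi$, and we have not determined the risk when $\delta$ dominates. The block sizes were chosen for the proofs, and the logarithmic factors in Theorem 2 are large at moderate $n$. Practical versions of (4.2) would need smaller blocks and a numerical study.

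## Appendix

Throughout, $C$ is a positive constant that does not depend on $n$ or on the block, and $n$ is large. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and $\Omega=n^{1/(2s+1)}$. Note that $\Omega/n=\Omega^{-2s}$.

**Proof of Theorem 1.** The choice of $H$ gives $H\to0$, $H/h\to\infty$ and $H^2(\varepsilon_n+H)=o(h^2)$. Also,
$$\|d(\cdot,u)-w\|_\nu\le\varepsilon_n+L|u-t|.\tag{A.1}$$
Put $K^*=K_h*\tilde K_H$. After division by $n$, the numerators of $\hat f_{TB}$ and $\tilde f_{BG}$ differ by
$$J=\frac1n\sum_i\big[\{w(\mathbf x_i)-d_i\}K_h(t-T_i)+\{Y_i-w(\mathbf x_i)\}K^*(t-T_i)\big].$$
By (A.1) and $\int(K^*)^2\le C/H$,
$$\mathrm{Var}(J)\le\frac{C(\varepsilon_n+h)^2}{nh}+\frac C{nH}=o\Big(\frac1{nh}\Big).$$

Let $b(u)=\int\{d(\mathbf x,u)-w(\mathbf x)\}q(\mathbf x,u)\,d\nu$. By (3.1),
$$EJ=\{(K^*-K_h)*b\}(t)+\{K^**(ge)\}(t).$$
The last term is $O(\sup_I|e|)$. For the first term, write
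$$b''=\int(d-w)\,\partial_u^2q\,d\nu+\int(2\,\partial_ud\,\partial_uq+q\,\partial_u^2d)\,d\nu .$$
The first integral is $O(\varepsilon_n+|u-t|)$ by (A.1), and the second is Lipschitz in $u$. Hence, for $|u-t|\le CH$, $b$ differs from a quadratic polynomial by $O\{H^2(\varepsilon_n+H)\}=o(h^2)$. The kernel $K^*-K_h$ annihilates quadratics, has bounded $L^1$ norm, and is supported in $[-CH,CH]$. Since $h^2=O\{(nh)^{-1/2}\}$, we obtain $EJ^2=o\{(nh)^{-1}\}$.

Both normalized denominators are $p+o_p\{(nh)^{-1/2}\}$, and the normalized BG numerator is $O_p(1)$. This proves (a).

For (b), that numerator has mean $p\{f(t)+h^2\mu_2(K)f''(t)/2+o(h^2)\}$. Its variance, multiplied by $nh$, tends to $R(K)\int d^2(\mathbf x,t)q(\mathbf x,t)\,d\nu$. After scaling by $\sqrt{nh}$, each summand is $O\{(nh)^{-1/2}\}$. Lindeberg's theorem and Slutsky's lemma complete the proof. ∎

We next record some properties of the blocks. There are at most $C\ell^3$ of them, and the spaces $\mathcal V_B$ are mutually orthogonal. By periodicity on the cell, $\mathcal V_B^\circ$ has codimension at most $2\ell$ in $\mathcal V_B$. So there are at most $C\ell^4$ functions $\chi_k$. Moreover,
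$$m_B\ge2\ell^2,\qquad\frac{\omega_B^+}{\omega_B}\le1+\frac2\ell,\qquad|\psi_B(t)|^2\le\ell m_B=\frac{\omega_B^+-\omega_B}\varpi\le4n\rho.\tag{A.2}$$
The bound on $|\psi_B|^2$ holds because the squares of any orthonormal basis of $\mathcal V_B$ sum to $\ell m_B$ on $I_B$. Let $\Pi_B$ be the orthogonal projection onto $\mathcal V_B$.

**Lemma 1** *Let $s<\ell$.*

*(a) If $u\in W^s(I_B)$ and $u^{(s)}=u_1+u_2$ with $u_2\in W^1(I_B)$, then*
$$|u_B|\le\omega_B^{-s}\|\Pi_Bu_1\|+\omega_B^{-s-1}\|\Pi_Bu_2'\|.$$
*In particular, $\sum_B\omega_B^{2s}|u_B|^2\le\sum_B\|\Pi_Bu^{(s)}\|^2\le\|u^{(s)}\|^2$ for $u\in W^s$.*

*(b) Each $\psi\in\mathcal V_B^\circ$ belongs to $W^s$, with $\psi^{(s)}\in\mathcal V_B$ and $\|\psi^{(s)}\|\le(\omega_B^+)^s\|\psi\|$.*

*Proof.* For $\psi\in\mathcal V_B^\circ$, integration by parts produces no boundary terms, so
$$\int u\psi=(-1)^s\int u_1\psi^{(-s)}+(-1)^{s+1}\int u_2'\psi^{(-s-1)}.$$
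Use $\|\psi^{(-k)}\|\le\omega_B^{-k}\|\psi\|$ and take the supremum over $\|\psi\|=1$. Part (b) follows from the endpoint conditions and the range of frequencies. ∎

**Proof of Theorem 2.** By (3.2), $|U|^2\le4/\rho$, and $g(t)E(|U|^2\mid T=t)\le C$ on $I$.

*Step 1: comparison with a linear rule.* Fix a block and omit its subscript. Put
$$\bar M=EX,\qquad\Gamma=\bar M^\top\bar M+N,\qquad z=\Gamma^{-1}N\mathbf c,\qquad\sigma^2=\mathbf c^\top N\mathbf c\le\frac{Cm}{n\rho}.$$
The vector $y=\mathbf c-z$ minimizes $|\bar M(y-\mathbf c)|^2+y^\top Ny$. Call the minimum $\bar{\mathcal E}$. The total variance of $Xy$ is at most $y^\top Ny$, so
$$E|X(\mathbf c-z)-\bar M\mathbf c|^2\le\bar{\mathcal E}.\tag{A.3}$$
Let $\Delta$ be the larger of the operator norms of $\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}$ and $N^{-1/2}(\hat N-N)N^{-1/2}$. We claim that
$$|X(\hat z-z)|^2\le C\Delta^2\sigma^2.\tag{A.4}$$
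We use the relations $X^\top X\preceq\hat\Gamma$, $N\preceq\Gamma$ and $z^\top\Gamma z\le\sigma^2$.

If $\Delta\le1/2$, then $\hat N\preceq\frac32N\preceq\frac32\Gamma\preceq3\hat\Gamma$. Therefore
$$\hat z-z=\hat\Gamma^{-1}a,\qquad a=(\hat N-N)\mathbf c-(\hat\Gamma-\Gamma)z,$$
and $|X(\hat z-z)|\le|\hat\Gamma^{-1/2}a|\le\sqrt2\,|\Gamma^{-1/2}a|\le2\sqrt2\,\Delta\sigma$.

If $\Delta>1/2$, the indicator in (4.1) gives $|X\hat z|^2\le3\mathbf c^\top\hat N\mathbf c\le3(1+\Delta)\sigma^2$. Also $|Xz|^2\le z^\top\hat\Gamma z\le(1+\Delta)\sigma^2$. Since $1+\Delta\le6\Delta^2$, (A.4) follows.

*Step 2: the size of $\Delta$.* Write $\Xi=X-\bar M=n^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are independent and centered. Each column of $\zeta_i$ has a covariance matrix of operator norm at most $C$ and dimension at most $m$. By (A.2),
$$E\{|\psi(T)|^4|U|^4\}\le16n\,E\{|\psi(T)|^2|U|^2\}\le Cnm.$$
In Frobenius norm this gives $E\|\hat N-N\|_F^2\le Cm/n^2$. It gives the same bound for the variance of each entry of $n^{-2}\sum_i\zeta_i^\top\zeta_i$.

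Each entry of $n^{-2}\sum_{i\ne j}\zeta_i^\top\zeta_j$ is a degenerate U-statistic. Its second moment is at most $2n^{-2}$ times the trace of a product of two column covariances, and so at most $Cm/n^2$. Hence $E\|\Xi^\top\Xi-E\Xi^\top\Xi\|_F^2\le Cm/n^2$.

The columns of $\bar M\Gamma^{-1/2}$ have norm at most one, so $E\|\Gamma^{-1/2}\bar M^\top\Xi\|_F^2\le C/n$. Finally,
$$\hat\Gamma-\Gamma=\bar M^\top\Xi+\Xi^\top\bar M+(\Xi^\top\Xi-E\Xi^\top\Xi)-n^{-1}\bar M^\top\bar M.$$
Using $\Gamma\succeq N\succeq\tau\mathbf I_4$, we obtain
$$E\Delta^2\le C\Big(\frac1{n\tau}+\frac m{n^2\tau^2}+\frac1{n^2}\Big)\le\frac{C\ell}m.$$
The expectation of (A.4) is thus at most $C\ell/(n\rho)$. Its sum over the blocks is at most $C\ell^4/(n\rho)$.

*Step 3: the product bias.* Let $y$ attain the minimum in (4.3). Then $\tau|y|^2\le\mathcal E_B\le\sigma^2$, so $\rho|y|^2\le C\sqrt\ell$. Moreover,
$$\bar M(y-\mathbf c)=M_By-\varphi_B+(\sqrt\rho\,y_2-1)(ge)_B,\qquad\|ge\|\le C\delta.$$
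Minkowski's and Bessel's inequalities give
$$\Big(\sum_B\bar{\mathcal E}_B\Big)^{1/2}\le\Big(\sum_B\mathcal E_B\Big)^{1/2}+C\ell^{1/4}\delta.$$

*Step 4: the remaining terms.* The coefficients of the $\chi_k$ in (4.2) are unbiased for those of $\varphi+ge$, with total variance at most $C\ell^4/(n\rho)$. One integration by parts bounds the $j$th normalized trigonometric coefficients of $\varphi$ on a cell by $C/j$ times the $L^2$ norm of $\varphi'$ on that cell. So the squared distance from $\varphi$ to $\mathcal V$ is at most $C/(n\rho)$. Since $\bar M\mathbf c=(\varphi+ge)_B$, combining these bounds with (A.3) and Steps 2 and 3 gives
$$(E\|\hat\varphi-\varphi\|^2)^{1/2}\le\Big(\sum_B\mathcal E_B\Big)^{1/2}+C\ell^2\{(n\rho)^{-1/2}+\delta\}.$$

For $\ell\ge L$, truncation to $[0,\ell]$ does not increase this error. Replacing the denominator in (4.2) by $p$ changes $\hat f$ by at most $L\ell^2|\bar Y-p|$. As $E(\bar Y-p)^2\le C/(n\rho)+\delta^2$, the theorem follows. ∎

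**Proof of Theorem 3.** Let $y(t)\in\mathbb R^4$ be uniformly bounded and constant on each cell. Put $Z=y(T)^\top U$ and $b=\varphi-y^\top\mu$. We first show that (4.4) holds if, for every $\epsilon>0$,
$$E\{Z^21_I(T)\}\le V+o(1),\qquad\sum_{B:\,\omega_B\ge\epsilon\Omega}|b_B|^2=o(\Omega^{-2s}).\tag{A.5}$$

Fix $a>0$ and let $\kappa(\omega)=\{1-(\omega/(a\Omega))^s\}_+$. In (4.3), use the vector $\mathbf c$ when $\omega_B<\epsilon\Omega$. These blocks have no bias and contribute at most $C\epsilon\Omega/n$. In the other blocks, use $\kappa(\omega_B)y$. The bias is then
$$-\{1-\kappa(\omega_B)\}\varphi_B-\kappa(\omega_B)b_B.$$
By Lemma 1 and (A.5), its squared norms sum to at most $\{a^{-2s}\|\varphi^{(s)}\|^2+o(1)\}\Omega^{-2s}$.

By (A.2),
$$y^\top N_By\le\frac{\omega_B^+-\omega_B}{\varpi n}\big[E\{Z^21_{I_B}(T)\}+C\ell^{-3/2}\big].$$
Multiply by $\kappa(\omega_B)^2$ and sum over cells and then over frequencies. The second sum is a Riemann sum for $\int\kappa^2$. We obtain
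$$\Omega^{2s}\sum_B\mathcal E_B\le a^{-2s}\|\varphi^{(s)}\|^2+\frac{2s^2aV}{\varpi(s+1)(2s+1)}+C\epsilon+o(1).$$
The infimum over $a$ of the first two terms is $\gamma_s\|\varphi^{(s)}\|^{2/(2s+1)}V^{2s/(2s+1)}$. By passing to subsequences, we may assume that the bounded quantities $\|\varphi^{(s)}\|$ and $V$ converge. Letting $\epsilon\downarrow0$ and applying Theorem 2 gives (4.4). It remains to verify (A.5).

(a) Take $y=\mathbf c$. Then $Z=Y$ and $b=0$.

(b) Take $y=(1,0,0,0)^\top$. Then $Z=\hat d$, and both $\|b\|^2$ and $\delta^2$ are at most $CE(\hat d-d)^2$.

(c) Choose $\eta=\eta_n>0$ tending to zero with $\iint(\hat d-d)^2\,d\nu\,dt\le\eta^2$. Call a cell good if the average over it of $\|\hat d(\cdot,t)-d(\cdot,t)\|_\nu^2$ is at most $\eta$. The other cells have total length at most $\eta$. On them take $y=\mathbf c$, so that $b=0$ there and they contribute $O(\eta)$ to $E\{Z^21_I(T)\}$.

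On good cells take $y=(0,0,1,0)^\top$. By (4.5), $d$ is uniformly Lipschitz in $t$. Jensen's inequality then gives, at every point $t$ of a good cell,
$$\|\bar d(\cdot,t)-d(\cdot,t)\|_\nu\le\sqrt\eta+C/\ell.$$
With the Cauchy–Schwarz inequality, this proves the first part of (A.5) for $V=c_1$.

Within a good cell, $\bar d$ does not depend on $t$ and $b=\int(d-\bar d)q\,d\nu$. Thus $b^{(s)}=u_1+u_2$, where
$$u_1=\int(d-\bar d)\,\partial_t^sq\,d\nu,\qquad u_2=\sum_{k=1}^s\binom sk\int\partial_t^kd\;\partial_t^{s-k}q\,d\nu.$$
Over the union of the good cells, $\|u_1\|\le C(\sqrt\eta+1/\ell)$ by the Cauchy–Schwarz inequality. Each product in $u_2$ has $W^1$ norm at most $C\|q(\mathbf x,\cdot)\|_{W^s}$, because $W^1$ is a Banach algebra. Hence $\|u_2'\|\le C$. Lemma 1 now bounds the sum in (A.5) by
$$C(\epsilon\Omega)^{-2s}\{\eta+\ell^{-2}+(\epsilon\Omega)^{-2}\}=o(\Omega^{-2s}).$$

(d) Take $y=(0,0,0,\bar d_T)^\top$, where $\bar d_T$ is the cell average of $d_T$. Then $b=(d_T-\bar d_T)g$ and $|d_T-\bar d_T|\le C/\ell$. The argument for good cells applies to every cell, with no integration over $\mathbf x$. ∎

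For Theorem 4 we need an algebraic lemma. Let $\mathbf 1=(1,1)^\top$. For $2\times2$ matrices $S\succeq0$ and $N\succ0$, put
$$\Phi(S,N)=\min_z\{z^\top Sz+(\mathbf 1-z)^\top N(\mathbf 1-z)\}.$$
As a minimum of affine functions, $\Phi$ is concave in $S$.

**Lemma 2** *We have*
$$\Phi(\alpha\alpha^\top,N)=\frac{(\mathbf 1^\top\alpha)^2}{1+\alpha^\top N^{-1}\alpha}.$$
*For each $S$ there is a vector $\alpha$ with $\alpha\alpha^\top\preceq S$ and $\Phi(\alpha\alpha^\top,N)=\Phi(S,N)$.*

*Proof.* The minimizer is characterized by $Sz=N(\mathbf 1-z)$, and the minimum is $\mathbf 1^\top Sz$. For $S=\alpha\alpha^\top$ this gives $\alpha^\top z=\mathbf 1^\top\alpha/(1+\alpha^\top N^{-1}\alpha)$, and the formula follows.

For general $S$, take $\alpha=Sz/(z^\top Sz)^{1/2}$, or $\alpha=0$ if $z^\top Sz=0$. The Cauchy–Schwarz inequality gives $\alpha\alpha^\top\preceq S$. Since $\alpha\alpha^\top z=Sz$, the minimizer and the minimum are unchanged. ∎

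With $\Sigma(t)=\mathrm{diag}\{v_1(t),v_2(t)\}$, the lemma shows that
$$F_t(\theta,\beta)=\Phi\{\alpha\alpha^\top,\Sigma(t)/n\}\le v(t)/n,\qquad\alpha=(\theta-\beta,\ \beta)^\top.\tag{A.6}$$

**Proof of Theorem 4.** Write $\mathcal R=\mathcal R_n(A_n)$. Theorem 5(a), whose proof does not use the present theorem, gives
$$C^{-1}n^{-2s/(2s+1)}\le\mathcal R\le C(n\rho)^{-2s/(2s+1)}.$$
The growth condition therefore implies $n\rho\ge\ell^4$.

*Step 1: discretization.* Let $t_B$ be the midpoint of $I_B$. Let $\mathcal R^d$ be the maximum of $\sum_Bm_BF_{t_B}(\theta_B,\beta_B)$ over scalars satisfying
$$\sum_Bm_B\omega_B^{2s}\theta_B^2\le Q^2,\qquad\sum_Bm_B\omega_B^{2r}\beta_B^2\le A_n^2.\tag{A.7}$$
We show that $\mathcal R^d\sim\mathcal R$, using two facts. First, continuity and positivity give $F_t=\{1+o(1)\}F_{t_B}$, uniformly in $t\in I_B$, $\theta$ and $\beta$. Second, $F_t(\lambda\theta,\lambda\beta)\ge\lambda^2F_t(\theta,\beta)$ for $0\le\lambda\le1$. So enlarging the radii by a factor $1+o(1)$ increases either optimum by at most a factor $1+o(1)$.

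The rectangle $I_B\times[\omega_B,\omega_B^+)$ has area $\varpi m_B$. Taking step functions on these rectangles and using (A.2) gives $\mathcal R^d\le\{1+o(1)\}\mathcal R$.

Conversely, let $(\theta,\beta)$ be feasible in (5.2). By (A.6), frequencies below $2\varpi\ell^4$ contribute at most $C\ell^4/(n\rho)$. Since $F_t\le\theta^2$, frequencies above the last block contribute at most $Q^2(n\rho)^{-2s}$. Both amounts are $o(\mathcal R)$.

On each rectangle, let $S_B$ be the average of $\alpha\alpha^\top$. By concavity, the average of $F_{t_B}$ is at most $\Phi\{S_B,\Sigma(t_B)/n\}$. By Lemma 2, this equals $F_{t_B}(\theta_B,\beta_B)$ for scalars whose squares are at most the averages of $\theta^2$ and $\beta^2$. These scalars satisfy (A.7). Hence $\mathcal R\le\{1+o(1)\}\mathcal R^d$.

*Step 2: upper bound.* On $\mathcal P_n(A_n)$, the assumptions of Theorem 2 hold with a fixed constant, $\delta=0$, and $p\to p_0$ uniformly. The first two conditions in (5.1) give
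$$gE(d_0^2\mid T=t)=v_1\{1+O(1/\ell)\},\qquad gE\{(Y-d_0)^2\mid T=t\}=v_2\{1+O(1/\ell)\},$$
$$gE\{d_0(Y-d_0)\mid T=t\}=O(1/\ell).$$
For $y=(\kappa,\lambda\rho^{-1/2},0,0)^\top$, it follows from (A.2) that, uniformly,
$$y^\top N_By\le\{1+o(1)\}\frac{m_B}n\{\kappa^2v_1(t_B)+\lambda^2v_2(t_B)\}.$$
Also $M_By=\kappa(\varphi_B-b_B)+\lambda b_B$. Let $m_BS_B$ now be the Gram matrix of the vectors $\varphi_B-b_B$ and $b_B$. Minimizing over $\kappa,\lambda$ and applying Lemma 2,
$$\mathcal E_B\le\{1+o(1)\}\,m_B\Phi\{S_B,\Sigma(t_B)/n\}=\{1+o(1)\}\,m_BF_{t_B}(\theta_B,\beta_B),$$
where $m_B\theta_B^2\le|\varphi_B|^2$ and $m_B\beta_B^2\le|b_B|^2$.

The spaces $\mathcal V_B$ are orthogonal to the cellwise constants, which approximate the fixed function $\varphi_0^{(s)}$ in $L^2$. Thus $\sum_B\|\Pi_B\varphi_0^{(s)}\|^2\to0$. By Lemma 1, the scalars satisfy (A.7) with $Q+o(1)$ in place of $Q$. Therefore $\sum_B\mathcal E_B\le\{1+o(1)\}\mathcal R$, and Theorem 2 gives the upper bound.

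*Step 3: a family of laws.* We may assume that $A_n$ is bounded. Indeed, the maximizer for $A=\infty$ found in the proof of Theorem 5(a) has $|\beta|\le|\theta|$. The lower bound for $A=\infty$ therefore follows from the case $r=s$, $A=Q$.

Let $(\theta_B,\beta_B)$ attain $\mathcal R^d$. In each $\mathcal V_B^\circ$, choose an orthonormal basis $(\psi_{Bj})_j$ of the subspace orthogonal to $\varphi_0/v_1$. It has at least $(1-2/\ell)m_B$ elements.

Fix $\epsilon\in(0,1/6)$. Choose a smooth, compactly supported density with second moment at most $1-\epsilon$ and Fisher information at most $1+3\epsilon$. A smooth truncation of $N(0,1-2\epsilon)$ will do. Draw the $\xi_{Bj}$ independently from this density. Constants may now depend on $\epsilon$. Put
$$u=\sum_{B,j}\theta_B\xi_{Bj}\psi_{Bj},\qquad b=\sum_{B,j}\beta_B\xi_{Bj}\psi_{Bj}.$$
By (A.7) and Lemma 1(b), $\|u'\|\le C$ and $\|u\|\le C\ell^{-4}$ for every $\xi$. Since $u(0)=0$, we have $\sup u^2\le2\|u\|\|u'\|$. The same applies to $b$, so
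$$\sup|u|+\sup|b|\le C\ell^{-2}.\tag{A.8}$$

Let $P_0$ be the law of one observation under $(G_0,d_0,\pi)$. Define $P_\xi$ by
$$\frac{dP_\xi}{dP_0}=1+\frac{d_0\,(u-b)(T)}{v_1(T)}+\frac{(Y-d_0)\,b(T)}{v_2(T)}\tag{A.9}$$
for $T\in I$, with ratio one elsewhere. The ratio is $1+O(\ell^{-2})$, since $|Y-d_0|\le1/\rho$ and $\rho v_2$ is bounded below. It integrates to one, because $u-b$ is orthogonal to $\varphi_0/v_1$ and $Y-d_0$ has conditional mean zero under $P_0$.

Evaluating (A.9) at the three values of $(R,RD)$ shows that $P_\xi$ is the observed law of a MAR model with the same $\pi$, and with
$$\frac{dG}{dG_0}=1+\frac{d_0(u-b)}{v_1},\qquad(d-d_0)\frac{dG}{dG_0}=\frac{d_0(1-d_0)\,b}{\pi v_2}.\tag{A.10}$$
Consequently its model bias is $b$, and $\varphi=\varphi_0+u$. Also $p=p_0$, because $\int u=0$. The first two conditions in (5.1) follow from (A.8).

By Lemma 1(b) and (A.2), the last two conditions hold whenever $\sum_j\xi_{Bj}^2\le(1-\epsilon/2)m_B$ for all $B$. By Hoeffding's inequality, this event fails with probability at most $C\ell^3\exp(-\ell^2/C)=o(\mathcal R)$.

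*Step 4: lower bound.* By (A.9), the Fisher information for $\xi_{Bj}$ in $n$ observations is at most
$$\{1+o(1)\}\,n\Big\{\frac{(\theta_B-\beta_B)^2}{v_1(t_B)}+\frac{\beta_B^2}{v_2(t_B)}\Big\},$$
uniformly in $\xi$.

We use the van Trees inequality (Gill and Levit, 1995), following the route to Pinsker's bound of Belitser and Levit (1995). For a smooth one-parameter family and a smooth prior density vanishing at the ends of its compact support, it states that the Bayes mean squared error is at least the reciprocal of the sum of the prior information and the average Fisher information.

Apply it to each $\xi_{Bj}$, conditionally on the others. For any estimate $\check f$, the statistic $\int(p_0\check f-\varphi_0)\psi_{Bj}$ estimates $\theta_B\xi_{Bj}$. Bessel's inequality shows that the prior average of $p_0^2\,\mathrm{MISE}(\check f)$ is at least
$$\frac{1-o(1)}{1+3\epsilon}\sum_Bm_BF_{t_B}(\theta_B,\beta_B)=\frac{1-o(1)}{1+3\epsilon}\,\mathcal R.$$
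All the target densities are bounded on $I$ by a common constant. We may therefore truncate $\check f$ and assume that the loss is bounded. The values of $\xi$ outside the event of Step 3 then contribute $o(\mathcal R)$. Letting $\epsilon\downarrow0$ proves the lower bound.

If $A_n=0$, then $b=0$, and (A.10) gives $d=d_0$ throughout the family. This proves the last assertion. ∎

**Proof of Theorem 5.** (a) Let $w(t)>0$, $a>0$ and $\kappa=\{1-(\omega/a)^s\}_+$. Then
$$\frac{\theta^2}{1+n\theta^2/w}\le(1-\kappa)^2\theta^2+\frac{\kappa^2w}n\le\Big(\frac\omega a\Big)^{2s}\theta^2+\frac{\kappa^2w}n.\tag{A.11}$$
Equality holds throughout exactly when $\theta^2=\theta_*^2:=(w/n)\{(a/\omega)^s-1\}_+$. Put $V=\int_Iw$ and choose $a$ so that
$$\frac1\varpi\iint\omega^{2s}\theta_*^2=\frac{sVa^{2s+1}}{\varpi n(s+1)(2s+1)}=Q^2.$$
Integrating (A.11) shows that $\theta_*$ maximizes $\varpi^{-1}\iint\theta^2/(1+n\theta^2/w)$ under the first constraint. The maximum is
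$$\frac{sVa}{\varpi n(s+1)}=\gamma_sQ^{2/(2s+1)}(V/n)^{2s/(2s+1)}.$$

For $A=0$, take $w=v_1$. For $A=\infty$, take $w=v$ and use
$$\frac{(\theta-\beta)^2}{v_1}+\frac{\beta^2}{v_2}\ge\frac{\theta^2}v,$$
in which equality holds exactly when $\beta=\theta v_2/v$.

(b) Put $\omega_1=\epsilon\rho\Omega$, and let $\kappa$ be the optimal weight for $w=v_1$. Below $\omega_1$, use $F_t\le v/n$. Above $\omega_1$, take $z=(1-\kappa,1)^\top$ in the definition of $\Phi$ to get
$$F_t\le\{(1-\kappa)\theta+\kappa\beta\}^2+\kappa^2v_1/n.$$
Minkowski's inequality and (A.11) give
$$\mathcal R_n(A_n)\le C\epsilon\Omega^{-2s}+\{\mathcal R_n(0)^{1/2}+A_n\omega_1^{-r}\}^2.$$
If $A_n=o(\rho^r\Omega^{r-s})$, then $A_n\omega_1^{-r}=o(\Omega^{-s})$ for every $\epsilon$. This proves sufficiency.

Conversely, suppose that $A_n\ge a_0\rho^r\Omega^{r-s}$ along a subsequence, with $a_0>0$. Since $v/v_2$ is bounded, there is a constant $\lambda$ with $v\lambda^2/(1+\lambda^2)\ge v_1+v_2/2$. Start from the maximizer $(\theta_*,0)$ for $A=0$, and replace it on $\omega<\omega_1$ by
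$$\theta=\lambda\sqrt{v/n},\qquad\beta=\theta v_2/v.$$
On this range the integrand rises from at most $v_1/n$ to at least $(v_1+v_2/2)/n$. The objective therefore gains at least $\epsilon\Omega^{-2s}/C$.

The second constraint integral is at most $C\epsilon^{2r+1}\rho^{2r}\Omega^{2(r-s)}$, which is at most $A_n^2$ for small $\epsilon$. The first increases by at most $C\epsilon^{2s+1}$. Rescaling to restore it gives
$$\frac{\mathcal R_n(A_n)}{\mathcal R_n(0)}\ge\frac{1+\epsilon/C}{1+C\epsilon^{2s+1}}.$$
For a small fixed $\epsilon$, the right side exceeds one.

(c) The substitution $\omega=\Omega\omega'$, $(\theta,\beta)=n^{-1/2}(\theta',\beta')$ proves the scaling. Now fix $n$, take $w=v$ in (A.11), and put $\beta_*=\theta_*v_2/v$. Then
$$\frac1\varpi\iint\omega^{2s}\beta_*^2=Q^2\,\frac{\int_Iv_2^2/v}{\int_Iv}=:A_*^2.$$
So $A\ge A_*$ implies $\mathcal R_n(A)=\mathcal R_n(\infty)$.

Conversely, suppose that feasible pairs $(\theta_j,\beta_j)$ have objective tending to $\mathcal R_n(\infty)$. The nonnegative gaps
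$$(\omega/a)^{2s}\theta_j^2+\kappa^2v/n-F_t(\theta_j,\beta_j)$$
then tend to zero in $L^1$, and hence almost everywhere along a subsequence.

Fix $t$ and $0<\omega<a$. As a function of $(\theta,\beta)$, the gap is continuous and vanishes only at $\pm(\theta_*,\beta_*)$. It is also bounded away from zero at infinity. Indeed, it diverges as $|\theta|\to\infty$, while for bounded $\theta$ we have $F_t\to0$ as $|\beta|\to\infty$. Thus $\beta_j^2\to\beta_*^2$ almost everywhere on $\{\omega<a\}$. Fatou's lemma gives $A\ge A_*$. ∎

**Proof of Theorem 6.** On both classes, $p\to1/2$ and $EY^2\to(1+1/\rho)/4$ uniformly. Theorem 3(a) gives the upper bound.

For the lower bound, use the family $P_\xi$ from the proof of Theorem 4, with $G_0$ uniform, $d_0=1/2$, $\pi_0=1$, $r=s$ and $A=Q$. By Theorem 5, its Bayes risk gives the required bound. By (A.10), its joint density and membership probability are
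$$q_\xi=1+2(u-b),\qquad d_\xi=\tfrac12+b/q_\xi,$$
and neither depends on $\mathbf x$.

(a) On the event of Step 3, $u$ and $b$ have $W^s$ norms bounded in terms of $Q$ and $s$. They also tend to zero uniformly. The space $W^s$ is an algebra in which reciprocals of functions bounded away from zero have controlled norm. Hence $q_\xi$ and $d_\xi$ have $W^s$ norms bounded in terms of $Q$ and $s$, and these laws belong to the class.

(b) Divide the range of $\mathbf x$ into $J$ equal intervals. On each interval, let $\varsigma(\mathbf x)$ equal an independent symmetric random sign on the first half and the opposite sign on the second half. Define
$$d(\mathbf x)=\tfrac12+\varsigma(\mathbf x)/\ell,\qquad q(\mathbf x,t)=q_\xi(t)+\ell\,\varsigma(\mathbf x)\,b(t).$$
Then $\int d(\mathbf x)q(\mathbf x,t)\,\nu(d\mathbf x)=d_\xi(t)q_\xi(t)$, so the target density is the same as under $P_\xi$. On the event of Step 3, (A.8) shows that this law belongs to class (b).

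Averaging over the signs turns $q$ into $q_\xi$, and the product $d\cdot q$ into $d_\xi q_\xi$. The density of one observation is linear in these two functions. So the mixture density of the sample equals that of $P_\xi^n$ whenever the $\mathbf x_i$ fall in distinct intervals. The complementary event has probability at most $n^2/J$ under both laws. Since the loss may be taken to be bounded, the two Bayes risks differ by at most $Cn^2/J$. Letting $J\to\infty$ for each $n$ completes the proof. ∎
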